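# Optimal Asymmetric Transformations for Maximum Inner Product Search (MIPS)

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Li solve Maximum Inner Product Search (MIPS) by applying different transformations to queries and data, so that inner products become correlations. We determine the best that any such pair of transformations can do. Suppose that inner products of at least $S_0$ must become correlations of at least $p_1$, and inner products of at most $cS_0$ must become correlations of magnitude at most $p_2$. In high dimension, the optimal exponent $\log p_1/\log p_2$ is
$$
\rho^*=\frac2\pi\arcsin\frac{(1-S_0)(1+cS_0)}{(1+S_0)(1-cS_0)} .
$$
An explicit transformation attains it, and no symmetric transformation does, even on unit vectors. For Euclidean distance with approximation factor $\gamma$, asymmetry lowers the optimum from $1/\gamma^2$ to $\frac2\pi\arcsin(1/\gamma^2)$. We show that $\rho^*$ is also the exact exponent of hashing with shared entanglement, and that it determines the optimal accuracy of one-round locally private inner product queries. For general sets of near and far inner products, the optimal exponent is a harmonic measure.

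## 1 Introduction

In approximate MIPS, the queries $q$ and data vectors $x$ lie in the unit ball of $\mathbb R^D$. We must tell *near* pairs, with $q^Tx\ge S_0$, from *far* pairs, with $q^Tx\le cS_0$. Throughout, $0<S_0<1$ and $0<c<1$ are fixed, and we write
$$
\alpha=S_0,\qquad \beta=cS_0 .
$$

**Asymmetric transformations:** Shrivastava and Li [1] proposed applying one map $Q$ to queries and another map $P$ to data. Their Sign-ALSH scheme [2] converts inner products into correlations and then takes sign random projections. It showed that the choice of reduction matters. Neyshabur and Srebro [3] then observed that a symmetric map suffices for normalized queries. This leaves two questions. Which transformations are best? And is asymmetry useful for anything other than correcting norms?

We study these questions with no restriction on the form of $P$ and $Q$.

**Definition:** *Maps $Q,P$ from the unit ball of $\mathbb R^D$ to the unit ball of a real Hilbert space form a $(p_1,p_2)$-transformation if*

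- *$\langle Q(q),P(x)\rangle\ge p_1$ for every near pair, and*
- *$|\langle Q(q),P(x)\rangle|\le p_2$ for every far pair.*

*The optimal exponent is the infimum of those $\rho$ for which a $(p^\rho,p)$-transformation exists for all sufficiently small $p$ and all $D$.*

The exponent is the price of suppressing far pairs. If one near pair must outweigh $n$ far pairs, we need $p_1/p_2=n$, and the signal that remains is $p_1=n^{-\rho/(1-\rho)}$. Every hashing scheme is a transformation, with its usual exponent. The same ratio governs the known algorithms and hardness results for inner product joins in [4, 10].

**Our contribution:** For $-1<\beta<\alpha<1$, put
$$
w(z)=\frac{1-z}{1+z},\qquad \rho(\alpha,\beta)=\frac2\pi\arcsin\frac{w(\alpha)}{w(\beta)} . \tag{1}
$$
Our main result is that the optimal exponent for MIPS is $\rho^*=\rho(S_0,cS_0)$. In fact, Theorems 1 and 2 determine the best $p_1$ in high dimension up to a factor $O(\sqrt{\log(1/p_2)})$. We also prove the following.

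- Symmetric transformations are strictly worse at every pair of thresholds, even on unit vectors (Theorem 3). For Euclidean and Hamming distance, the ratio of the two exponents tends to $\pi/2$ as the approximation factor grows.
- When near and far inner products form finite unions of intervals, the optimal exponent is a harmonic measure (Theorem 4). This covers unsigned MIPS, hyperplane queries and annulus queries.
- If the two hashing parties share entanglement, the optimal exponent of their collision probabilities is exactly $\rho^*$ (Theorem 5).
- Suppose that $n$ users each release one locally private message, and a query arrives later. The smallest number of near users that can be detected, over all protocols, is $n^{(1+\rho^*)/2\pm o(1)}$ (Theorem 6).

The optimal transformation relies on cancellation between positive and negative terms. We do not claim a hash table with query time $n^{\rho^*}$. The consequence for classical running time is the join algorithm of Theorem 7.

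## 2 Review: Hashing for Inner Products

### 2.1 Asymmetric LSH

An *asymmetric locality sensitive hash* (ALSH) [1] is a random pair of functions $(g,h)$. The collision probability $\Pr[g(q)=h(x)]$ must be at least $p_1$ for near pairs and at most $p_2$ for far pairs. Let $Q(q)$ and $P(x)$ be the random basis vectors $e_{g(q)}$ and $e_{h(x)}$, with the inner product $\mathbb E\langle\cdot,\cdot\rangle$. This turns an ALSH into a $(p_1,p_2)$-transformation.

The best known exponent of data-independent hashing is $\rho_0=w(\alpha)/w(\beta)$ [5, 6]. Data-dependent hashing gives $(1-\alpha)/(1+\alpha-2\beta)$ [4]. For Euclidean distance with approximation $\gamma$, symmetric data-independent hashing cannot beat $1/\gamma^2$ [7], and asymmetric hashing cannot beat $1/(2\gamma^2-1)$ [8].

We always have $\rho^*=\frac2\pi\arcsin\rho_0<\rho_0$. For small gaps, $1-\rho^*=\Theta(\sqrt{1-\rho_0})$.

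| $S_0$ | $c$ | Sign projections [3] | $\rho_0$ | Data-dependent [4] | $\rho^*$ |
|---|---|---|---|---|---|
| 0.9 | 0.5 | 0.358 | 0.139 | 0.100 | 0.089 |
| 0.9 | 0.9 | 0.697 | 0.501 | 0.357 | 0.334 |
| 0.5 | 0.5 | 0.745 | 0.556 | 0.500 | 0.375 |
| 0.5 | 0.9 | 0.936 | 0.879 | 0.833 | 0.683 |

*Table 1: Three hashing exponents and the optimal transformation exponent.*

### 2.2 Sign random projections

We can make the outputs of any transformation unit vectors without changing the cross inner products [2, 3]. Replace them by
$$
\big[Q;\ \sqrt{1-\|Q\|^2};\ 0\big]\quad\text{and}\quad\big[P;\ 0;\ \sqrt{1-\|P\|^2}\big].
$$
For unit vectors $u,v$ and a standard Gaussian linear functional $a$, we have [22]
$$
\mathbb E[\operatorname{sign}a(u)\operatorname{sign}a(v)]=\tfrac2\pi\arcsin\langle u,v\rangle . \tag{2}
$$
So a $(p_1,p_2)$-transformation yields two random bits. Their correlation is at least $2p_1/\pi$ on near pairs, and at most $p_2$ in magnitude on far pairs.

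## 3 Review of Polynomial Transformations

For a real polynomial $k(t)=\sum_j a_jt^j$, write $\|k\|_1=\sum_j|a_j|$. If $\|k\|_1\le1$, the maps
$$
P(x)=\big[\sqrt{|a_j|}\,x^{\otimes j}\big]_{j\ge0},\qquad
Q(q)=\big[\operatorname{sign}(a_j)\sqrt{|a_j|}\,q^{\otimes j}\big]_{j\ge0} \tag{3}
$$
take values in the unit ball and satisfy $\langle Q(q),P(x)\rangle=k(q^Tx)$. The inputs may come from any Hilbert space. The asymmetry lies in the signs.

This construction goes back to Krivine [13]. Valiant [9] brought such embeddings to similarity search, using tensor powers and Chebyshev polynomials. They were developed further in [4, 10, 12], which together with [9] are the closest earlier work. To our knowledge, the optimal choice was not known.

### 3.1 Intuition for the Optimal Scheme

Chebyshev polynomials are extremal for a given *degree*. In (3), the limited resource is instead $\|k\|_1$, which bounds $|k|$ on the complex unit disc $\mathbb D$. We therefore ask how large a bounded analytic function can be at $\alpha$ if it is small on $[-1,\beta]$. The same relaxation of a coefficient norm has been used for population recovery [15, 16].

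Let $F\subset[-1,1]$ be a finite union of nondegenerate closed intervals. Its *harmonic measure* $\omega_F(z)$ is the probability that planar Brownian motion started at $z$ hits $F$ before the unit circle. On $\mathbb D\setminus F$, it is the unique bounded harmonic function with boundary values $1$ on $F$ and $0$ on the circle, apart from finitely many points.

**Fact 1** (two-constants theorem; see [14]): *If $K$ is analytic in $\mathbb D$, $|K|\le1$, and $|K|\le M\le 1$ on $F\cap\mathbb D$, then $|K(z)|\le M^{\omega_F(z)}$.*

The map $z\mapsto w(z)/w(\beta)$ sends $\mathbb D$ to the right half-plane and $(-1,\beta]$ to $[1,\infty)$. The bounded function $\operatorname{Re}\arcsin$ equals $\pi/2$ on $[1,\infty)$ and $0$ on the imaginary axis. This gives the classical formula
$$
\omega_{[-1,\beta]}(z)=\frac2\pi\operatorname{Re}\arcsin\frac{w(z)}{w(\beta)},\qquad\text{so}\qquad \omega_{[-1,\beta]}(\alpha)=\rho(\alpha,\beta). \tag{4}
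$$
We will construct a polynomial that nearly meets Fact 1, and then show that every transformation is subject to Fact 1.

## 4 The New Proposal: A Conformal Transformation

From now on, $\ell=\log(1/p)$. Implicit constants may depend on the thresholds.

### 4.1 From MIPS to Correlation

**Theorem 1.** *For all sufficiently small $p$, there is a real polynomial $k$ of degree at most $\lceil2\ell^2\rceil$, with $\|k\|_1\le1$, such that*

- *$k(t)=\Omega(p^{\rho^*}/\sqrt\ell)$ for $t\in[\alpha,1]$;*
- *$|k(t)|\le p$ for $t\in[-1,\beta]$;*
- *$k(t)\ge-p$ for all $t\in[-1,1]$.*

*Hence (3) is an $(\Omega(p^{\rho^*}/\sqrt\ell),\,p)$-transformation in every dimension.*

**Proof:** Define
$$
f(z)=p\,\cosh\left(\frac{2\ell}{\pi}\arccos\zeta\right),\qquad \zeta=\frac{w(z)}{w(\beta)} . \tag{5}
$$
For $z\in\mathbb D$ we have $\operatorname{Re}\zeta>0$. In this half-plane, the principal branch of $\arccos$ is analytic off $[1,\infty)$, with real part between $0$ and $\pi/2$. Its two boundary values on $[1,\infty)$ are $\pm i\operatorname{arccosh}\zeta$. Since $\cosh$ is even, $f$ extends continuously across the cut. By Morera's theorem it is analytic in $\mathbb D$.

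The function $f$ has three properties.

1. On $\mathbb D$, we have $|f|\le p\cosh\ell\le1$.
2. On $(-1,\beta]$, we have $f=p\cos(\frac{2\ell}\pi\operatorname{arccosh}\zeta)$, so $|f|\le p$.
3. On $(\beta,1)$, $f$ is positive and increasing. Using $\arccos\zeta=\frac\pi2-\arcsin\zeta$, we get $f(t)\ge\frac12p^{\rho(t,\beta)}$.

Write $f=\sum_jb_jz^j$. The coefficients are real, and $\sum_jb_j^2\le1$ by property 1 and Parseval's identity. Put $\lambda=1-1/\ell$, $J=\lceil2\ell^2\rceil$, and
$$
k(t)=\ell^{-1/2}\sum_{j\le J}b_j(\lambda t)^j .
$$
Since $\sum_j\lambda^{2j}\le\ell$, Cauchy–Schwarz gives $\|k\|_1\le1$. It also gives
$$
\big|k(t)-\ell^{-1/2}f(\lambda t)\big|\le\lambda^{J+1}\le p^2\qquad(|t|\le1).
$$

If $t\le\beta$, then $\lambda t\in(-1,\beta]$, so $|k(t)|\le p/\sqrt\ell+p^2\le p$. As $f\ge-p$ on $(-1,1)$, we likewise get $k\ge-p$ on $[-1,1]$.

If $t\ge\alpha$, then $\lambda t\ge\lambda\alpha>\beta$ for small $p$. The function (1) is smooth near $(\alpha,\beta)$, so $\rho(\lambda\alpha,\beta)=\rho^*+O(1/\ell)$. Property 3 gives $f(\lambda t)=\Omega(p^{\rho^*})$, and the error $p^2$ is negligible. $\square$

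### 4.2 Fast Evaluation Using Sign Random Projections

The vectors (3) are very long, but we can sample sign bits without forming them. We use tensor-train random projections, as in [18], followed by randomized rounding.

**Lemma 1.** *Let $k$ have degree at most $J$, where $J\ge1$, and let $\|k\|_1\le1$ and $0<\tau<1/2$. There are random maps $\psi,\phi$ from the unit ball to $\{\pm1\}$, and a number $\Gamma$ with $2\le\Gamma=O(\log(J/\tau))$, such that*
$$
\big|\Gamma\cdot\mathbb E[\psi(q)\phi(x)]-k(q^Tx)\big|\le\tau\quad\text{for all }q,x .
$$
*The maps can be sampled and evaluated in $D\cdot\operatorname{poly}(J,\log(1/\tau))$ operations.*

**Proof:** Set $B^2=2\log(45(J+2)/\tau^2)$ and $M=\lceil J^2B^2\rceil$. Draw $j$ with probability $|a_j|$. With the remaining probability, let $\psi$ and $\phi$ be independent fair signs.

Draw $M\times MD$ matrices $G_1,\dots,G_j$ with independent $N(0,1/M)$ entries, and draw $a\sim N(0,I_M)$. Define
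$$
z_0(x)=e_1,\qquad z_i(x)=G_i\big(z_{i-1}(x)\otimes x\big),\qquad Z(x)=a^Tz_j(x).
$$
Condition on $j$. Induction on $i$ gives $\mathbb E[Z(q)Z(x)]=(q^Tx)^j$.

Each step multiplies the norm by $\|x\|$ times an independent copy of $\chi_M/\sqrt M$. Hence $\mathbb EZ(x)^4\le3(1+2/M)^j\le3e^2$. By Gaussian concentration, each factor exceeds $1+1/J$ with probability at most $e^{-B^2/2}$. Therefore
$$
\Pr[|Z(x)|>eB]\le(J+2)e^{-B^2/2}.
$$
Let $\bar Z$ be $Z$ clipped to $[-eB,eB]$. By Cauchy–Schwarz,
$$
\big|\mathbb E[Z(q)Z(x)-\bar Z(q)\bar Z(x)]\big|\le\sqrt{6e^2(J+2)e^{-B^2/2}}\le\tau .
$$

Finally, let $U,U'$ be independent and uniform on $[-1,1]$. Put
$$
\phi(x)=\operatorname{sign}(Z(x)+eBU),\qquad \psi(q)=\operatorname{sign}(a_j)\operatorname{sign}(Z(q)+eBU').
$$
Averaging over $U$ gives $\mathbb E_U\phi(x)=\bar Z(x)/(eB)$, and similarly for $\psi$ with the factor $\operatorname{sign}(a_j)$. Take $\Gamma=e^2B^2$ and average over $j$. $\square$

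Apply the lemma to Theorem 1 with $\tau=p^2$. We obtain bits that cost $D\operatorname{polylog}(1/p)$ time each and satisfy
$$
\mathbb E[\psi\phi]=\Omega(p^{\rho^*}/\ell^{3/2})\ \text{ (near)},\qquad |\mathbb E[\psi\phi]|\le p\ \text{ (far)},\qquad \mathbb E[\psi\phi]\ge-p\ \text{ (always)}. \tag{6}
$$

## 5 No Transformation Does Better

### 5.1 The Matching Bound

The bound holds even if the inputs are restricted to the cube $\{\pm D^{-1/2}\}^D$. Following [7], we average over correlated inputs.

For $t\in[-1,1]$, call $(q,x)$ *$t$-correlated* if $q$ is uniform on the cube and each coordinate of $x$ independently agrees with that of $q$ with probability $(1+t)/2$. Hoeffding's inequality gives
$$
\Pr[q^Tx>t+\eta]\le e^{-\eta^2D/2},\qquad \Pr[q^Tx<t-\eta]\le e^{-\eta^2D/2}. \tag{7}
$$

**Theorem 2.** *There is a constant $C$ such that, for $p<1/2$ and $D\ge C\ell$, every $(p_1,p)$-transformation on the cube satisfies*
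$$
p_1\le4\,p^{\,\rho^*-C\sqrt{\ell/D}} .
$$
*Consequently the optimal exponent is $\rho^*$. If also $D\ge\ell^3$, then $p_1=O(p^{\rho^*})$.*

**Proof:** Expand $Q$ and $P$ in Walsh characters, with vector coefficients $\hat Q(T)$ and $\hat P(T)$. For $t$-correlated inputs,
$$
K(t):=\mathbb E\langle Q(q),P(x)\rangle=\sum_{T\subseteq[D]}\langle\hat Q(T),\hat P(T)\rangle\,t^{|T|}. \tag{8}
$$
Cauchy–Schwarz and Parseval give $\|K\|_1\le1$. So $|K|\le1$ on $\mathbb D$.

Take $\eta=\sqrt{2\ell/D}$, which makes the bounds in (7) equal to $p$. For $C$ large enough, $\eta\le(1-\alpha)/2$. Since $|\langle Q,P\rangle|\le1$ always,
$$
|K|\le2p\ \text{ on }[-1,\beta-\eta],\qquad K(\alpha+\eta)\ge p_1-2p. \tag{9}
$$
Let $\rho'=\rho(\alpha+\eta,\beta-\eta)$, which lies in $(0,1)$. Fact 1 and (4) give
$$
p_1\le2p+(2p)^{\rho'}\le4p^{\rho'} .
$$
Finally, $\rho'=\rho^*-O(\eta)$. $\square$

### 5.2 The Price of Symmetry

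**Theorem 3.** *If we require $P=Q$, then even on the cube the optimal exponent is strictly larger than $\rho^*$. It is also at least $\log\alpha/\log\beta$.*

The second assertion is the argument of [7].

**Proof:** We may let $D\to\infty$, so that $\eta\to0$ in (9). When $P=Q$, the coefficients of $K$ in (8) are nonnegative and sum to at most $1$. Hölder's inequality gives
$$
K(\alpha+\eta)\le K(\beta-\eta)^{\log(\alpha+\eta)/\log(\beta-\eta)},
$$
which proves the second assertion.

Nonnegativity also gives $|K(z)|\le2p$ on the whole disc $|z|\le\beta-\eta$. For $\eta\le\beta/4$, this disc contains $\Delta=\{z:|z-i\beta/2|\le\beta/4\}$. Consider
$$
u=\frac{\log|K|}{\log(1/(2p))}+\omega_{[-1,\beta-\eta]} .
$$
This function is subharmonic on $\Omega=\mathbb D\setminus[-1,\beta]$, and $u\le0$ by Fact 1. On $\Delta$, the first term is at most $-1$. By (4) and compactness, the second is at most $1-\kappa$ there, for some $\kappa>0$ independent of $p$ and $\eta$.

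Let $v$ be the harmonic measure of $\partial\Delta$ in the connected domain $\Omega\setminus\Delta$. It is positive and continuous there. The maximum principle gives $u\le-\kappa v$. Evaluate this at $\alpha+\eta$, use (9), and let $\eta\to0$. The exponent is at least $\min\{1,\rho^*+\kappa v(\alpha)\}>\rho^*$. $\square$

For distances, both optima have closed forms.

**Corollary 1.** *Let $0<s\le2$ and $\gamma>1$. Call $q,x\in\mathbb R^D$ near if $\|q-x\|_s\le r$, and far if $\|q-x\|_s\ge\gamma r$. The optimal exponent is $\frac2\pi\arcsin(\gamma^{-s})$. For symmetric transformations it is $\gamma^{-s}$.*

**Proof:** By Schoenberg's theorem [23], for every $\sigma>0$ the kernel $\exp(-\sigma\|q-x\|_s^s/r^s)$ is the inner product of unit vectors obtained by applying one map to $q$ and to $x$. This gives the symmetric exponent $\gamma^{-s}$. For the asymmetric bound, compose this map with Theorem 1, using $\alpha=e^{-\sigma}$ and $\beta=e^{-\sigma\gamma^s}$.

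For the lower bounds, scale the cube so that the $s$-th power of the distance is $r^s(1-t)/\sigma$, where $t$ is the inner product before scaling. Apply Theorems 2 and 3 with $\alpha=1-\sigma$ and $\beta=1-\sigma\gamma^s$.

In both cases, $w(\alpha)/w(\beta)$ and $\log\alpha/\log\beta$ tend to $\gamma^{-s}$ as $\sigma\to0$. $\square$

## 6 Removing the Restriction to Two Thresholds

Let $N,F\subset[-1,1]$ be disjoint, each a nonempty finite union of nondegenerate closed intervals. Call a pair near if $q^Tx\in N$, and far if $q^Tx\in F$.

**Theorem 4.** *The optimal exponent is $\max_{t\in N}\omega_F(t)$. For every $\varepsilon>0$, it is attained to within $\varepsilon$ by (3), with polynomials of degree $O_\varepsilon(\ell)$.*

The construction uses Blaschke products, a classical tool for extremal problems of this kind [17].

**Proof:** *Lower bound.* Fix $t$ in the interior of $N$. Obtain $F'$ by shrinking each interval of $F$ by a small $\eta$ at both ends. For large $D$, the polynomial (8) satisfies $|K|\le2p$ on $F'$ and $K(t)\ge p_1-2p$, by (7). Fact 1 gives $p_1\le4p^{\omega_{F'}(t)}$.

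Brownian motion almost surely misses the finitely many endpoints of $F$. So $\omega_{F'}(t)\to\omega_F(t)$ as $\eta\to0$. Since $\omega_F$ is continuous on $N$, the lower bound follows.

*Upper bound.* Fix a small $\eta$, and let $E=F\cap[-1+\eta,1-\eta]$. The function $\omega_E$ is continuous on the closed disc, superharmonic inside, harmonic off $E$, and zero on the circle. By the Riesz decomposition theorem [14], there is a finite positive measure $\mu$ on $E$ with
$$
\omega_E(z)=\int G(z,y)\,d\mu(y),\qquad G(z,y)=\log\left|\frac{1-yz}{z-y}\right| .
$$
For each large $u$, choose $O(u)$ points $y_i\in E$ so that the measures $\mu_u$, which put mass $2/u$ on each $y_i$, converge weakly to $\mu$. Define
$$
R(z)=\prod_i\left(\frac{z-y_i}{1-y_iz}\right)^2,\qquad\text{so that}\qquad -\frac1u\log|R(z)|=\int G(z,y)\,d\mu_u(y).
$$

The kernel $G$ is continuous on $N\times E$. Hence $R(t)=e^{-u(\omega_E(t)+o(1))}$ uniformly on $N$.

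On $E$, the continuous functions $\int\min(G,M)\,d\mu$ increase to $1$ as $M\to\infty$. The convergence is uniform by Dini's theorem. Applying weak convergence for each fixed $M$ gives $|R|\le e^{-u(1-o(1))}$ on $E$.

If $-1\in F$, multiply $R$ by $((1+z)/2)^m$ with $m=\lceil u/\log(2/\eta)\rceil$. If $1\in F$, multiply it by $((1-z)/2)^m$. We still have $|R|\le1$ on $\mathbb D$, and now $|R|\le e^{-u(1-o(1))}$ on all of $F$. Since $\omega_E\le\omega_F$, and $N$ is at positive distance from $F$,
$$
R(t)\ge\exp\Big(-u\big[\omega_F(t)+O(1/\log(2/\eta))+o(1)\big]\Big)\qquad(t\in N).
$$

It remains to control the Taylor coefficients $b_j$ of $R$. On the unit circle, $|R'|=O_\eta(u)$. Therefore
$$
\sum_j|b_j|\le1+\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\Big(\sum_jj^2b_j^2\Big)^{1/2}=O_\eta(u).
$$
Also, $R$ is analytic and bounded by $e^{O_\eta(u)}$ on $|z|\le1+\eta/2$. By Cauchy's estimates, truncating at degree $O_\eta(u)$ changes it by at most $e^{-2u}$ on $[-1,1]$.

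Truncate, and divide by $\max\{1,\sum_j|b_j|\}$. Taking $\eta$ small and $u=(1+\varepsilon/2)\ell$ proves the claim. $\square$

For *unsigned* MIPS, $F=[-\beta,\beta]$ and $N=\{t:\alpha\le|t|\le1\}$. The Schwarz–Christoffel integral below maps the upper half-disc onto a rectangle, with $F$ and the semicircle as opposite sides. So the optimal exponent is
$$
\int_\alpha^1\frac{dt}{\sqrt{(t^2-\beta^2)(1-\beta^2t^2)}}\ \Bigg/\ \int_\beta^1\frac{dt}{\sqrt{(t^2-\beta^2)(1-\beta^2t^2)}} . \tag{10}
$$
Tensor powers give $\log\alpha/\log\beta$. That is the harmonic measure of the whole disc $|z|\le\beta$, so it is strictly larger than (10).

## 7 Applications

### 7.1 Hashing with Entanglement

In an *entangled ALSH*, the holders of $q$ and $x$ share a quantum state as well as random bits. Each measures its own part, without communication, and outputs a bucket. The collision probabilities $p_1,p_2$ and the optimal exponent are defined as before.

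**Theorem 5.** *For any notion of near and far pairs, entangled ALSH and transformations have the same optimal exponent. It is $\rho^*$ for MIPS and $\frac2\pi\arcsin(\gamma^{-s})$ for $L_s$ distance. It can be attained with $O(\log(1/p_2))$ shared EPR pairs.*

The two reductions follow Tsirelson [24] and Brassard, Cleve and Tapp [19].

**Proof:** Absorb the random bits into a shared pure state $\Psi$. Let $\{A_b^q\}_b$ and $\{B_b^x\}_b$ be the two measurements, acting on the respective parts of $\Psi$. Set
$$
Q(q)=[A_b^q\Psi]_b,\qquad P(x)=[B_b^x\Psi]_b .
$$
The collision probability is $\langle Q(q),P(x)\rangle$. Both vectors have norm at most $1$, since $\sum_b(A_b^q)^2\preceq\sum_bA_b^q=I$, and likewise for $B$. Viewing the Hilbert space as real, we obtain a $(p_1,p_2)$-transformation.

Conversely, start from a $(p_1,p)$-transformation. Let $M$ be the least power of two with $M\ge p^{-2}$. The parties use $M$ shared sign random projections to compute bits $\psi_i(q)$ and $\phi_i(x)$. They apply these bits as phases to the state $M^{-1/2}\sum_i|i\rangle|i\rangle$. Each then applies the Hadamard transform and measures.

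Every outcome $(b,b)$ has amplitude $M^{-3/2}\sum_i\psi_i\phi_i$. With $\kappa=\mathbb E[\psi_i\phi_i]$, the collision probability is therefore
$$
\mathbb E\Big(\frac1M\sum_i\psi_i\phi_i\Big)^2=\kappa^2+\frac{1-\kappa^2}M .
$$
By (2), this is at least $4p_1^2/\pi^2$ on near pairs and at most $2p^2$ on far pairs. $\square$

For Euclidean distance, this exponent is below the symmetric hashing bound $1/\gamma^2$ for every $\gamma>1$. For $1<\gamma<\sqrt2$, it is also below the bound $1/(2\gamma^2-1)$ for classical asymmetric hashing.

### 7.2 Locally Private Inner Product Queries

Each of $n$ users holds a vector $x_i$ in the unit ball and sends one message to a server. The message depends only on $x_i$, private coins and public coins. It must be *$\varepsilon$-locally private*: for every value of the public coins, changing $x_i$ changes the probability of any set of messages by a factor of at most $e^\varepsilon$.

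A query $q$, such as a new item to be recommended, arrives afterwards. The server must distinguish two cases:

- **Yes:** at least $m$ users have $q^Tx_i\ge S_0$.
- **No:** all users have $q^Tx_i\le cS_0$.

It must be correct with probability at least $2/3$ on each such input.

**Theorem 6.** *Fix $0<\varepsilon\le1$, and suppose that $D/\log n\to\infty$. The least $m$ for which a protocol exists is*
$$
m=n^{(1+\rho^*)/2\pm o(1)} .
$$
*In every dimension, $m=O(n^{(1+\rho^*)/2}\log^{3/2}n)$ is achievable with one bit and $D\operatorname{polylog}n$ time per user.*

Running the protocol below with the best known data-independent hash family gives the larger exponent $(1+\rho_0)/2$. The link between factorization and one-round local privacy is due to Edmonds, Nikolov and Ullman [20], and our lower bound follows their duality strategy.

**Proof:** *Protocol.* Use the bits (6) with $p=n^{-1/2}$, and let $p_1$ be the near bound there. Give user $i$ an independent public pair $(\psi_i,\phi_i)$. The user sends $y_i=\phi_i(x_i)$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and its negation otherwise.

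The server computes $Y=\sum_iy_i\psi_i(q)$. This has variance at most $n$ and mean
$$
\mathbb EY=\tanh(\varepsilon/2)\sum_i\mathbb E[\psi_i(q)\phi_i(x_i)] .
$$
In the No case, $\mathbb EY\le\sqrt n$. In the Yes case, $\mathbb EY\ge\tanh(\varepsilon/2)\,mp_1-\sqrt n$, which is at least $5\sqrt n$ for the stated $m$. By Chebyshev's inequality, comparing $Y$ with $3\sqrt n$ succeeds with probability at least $3/4$.

*Lower bound, step 1: two distributions with close moments.* Put
$$
\eta=\sqrt{\frac{2\log(100n)}D},\qquad \alpha'=\alpha+\eta,\qquad\beta'=\beta-\eta,\qquad \rho'=\rho(\alpha',\beta')=\rho^*-o(1).
$$
Let $\theta=1/(20\varepsilon\sqrt n)$ and $\delta=\theta^{1-\rho'}$. Take $n$ large, so that $\theta<1$ and $\alpha'<1$.

For a real polynomial $K$, let $\|K\|_\infty$ denote the maximum of $|K|$ on $[-1,\beta']$. Fact 1, applied to $K/\|K\|_1$, gives
$$
\delta\,|K(\alpha')|\le\|K\|_\infty^{\rho'}\big(\theta\|K\|_1\big)^{1-\rho'}\le\|K\|_\infty+\theta\|K\|_1 .
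$$
Identify $K$ with the pair consisting of its restriction to $[-1,\beta']$ and its coefficient sequence. The right side is a norm on the direct sum of the continuous functions and the summable sequences. By the Hahn–Banach theorem, there are a signed measure $\nu$ on $[-1,\beta']$, with total variation norm at most $1$, and numbers $|r_j|\le\theta$, such that
$$
\delta\,(\alpha')^j=\int t^j\,d\nu+r_j\qquad(j\ge0).
$$

Write $[t]$ for the unit mass at $t$, and let $\sigma=\delta[\alpha']-\nu-r_0[\beta']$. This measure has total mass zero and total variation norm at most $3$. All of its moments are at most $2\theta$ in magnitude.

Halve its positive and negative parts. Complete each half to a probability measure by adding the same mass at $\beta'$. We obtain $\mu_1$ and $\mu_0$ such that:

- $\mu_0$ is supported on $[-1,\beta']$;
- $\mu_1$ has mass $\delta/2$ at $\alpha'$;
- corresponding moments of $\mu_0$ and $\mu_1$ differ by at most $\theta$.

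*Step 2: the instances.* Choose $q$ uniformly from the cube. In world $b\in\{0,1\}$, each user independently draws $t\sim\mu_b$, and then a vector that is $t$-correlated with $q$.

By (7), world $0$ is a No instance with probability at least $0.99$. Since $n\delta\to\infty$, for large $n$ world $1$ has at least $n\delta/4$ near users with probability at least $0.98$.

*Step 3: the server cannot distinguish them.* Fix the public coins and one user. Let $R_y(x)$ be the density of message $y$ on input $x$, relative to the law of the message on a uniform cube input. Then $\mathbb E_xR_y(x)=1$ and $e^{-\varepsilon}\le R_y\le e^\varepsilon$.

Given $q$, the message density in world $b$ is
$$
f_b(y\mid q)=\sum_T\Big(\int t^{|T|}d\mu_b\Big)\hat R_y(T)\,\chi_T(q)\ \ge\ e^{-\varepsilon},
$$
where $\chi_T$ are the Walsh characters. The terms with $T=\emptyset$ agree in the two worlds. So Parseval's identity gives
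$$
\mathbb E_q(f_1-f_0)^2\le\theta^2\operatorname{Var}_xR_y\le\theta^2(e^\varepsilon-1)^2 .
$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence. Its average over $q$, for this user, is therefore at most $e^\varepsilon\theta^2(e^\varepsilon-1)^2\le9\varepsilon^2\theta^2$.

The messages are independent given $q$ and the public coins. Hence the server's two views, including $q$, have divergence at most $9n\varepsilon^2\theta^2=9/400$. By Pinsker's inequality, their total variation distance is below $0.11$.

A protocol with $m\le n\delta/4$ would distinguish the worlds with advantage at least $1/3-0.03$. This is impossible, so $m>n\delta/4=n^{(1+\rho^*)/2-o(1)}$. $\square$

### 7.3 Inner Product Joins

In a *join*, we receive $n$ queries and $n$ data vectors together. If some pair is near, we must return a pair that is not far. We insert our transformation into the grouping algorithm of [9, 10]. We use the fact that an $h\times h^{0.32+o(1)}$ matrix and an $h^{0.32+o(1)}\times h$ matrix can be multiplied in $h^{2+o(1)}$ operations [21].

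**Theorem 7.** *Let $D=n^{o(1)}$. Let $\rho$ be $\rho^*$ for MIPS, or (10) for unsigned MIPS. For every $\varepsilon>0$, the join can be solved with high probability in time*
$$
O\big(n^{4/(2+0.32(1-\rho))+\varepsilon}\big).
$$

**Proof:** Fix a small $\xi>0$. Put $v=1-\rho-2\xi$, $p=n^{-0.32/(2+0.32v)}$ and $g=\lceil p^{-v}\rceil$. Theorem 4 and Lemma 1 give bits, each computable in time $n^{o(1)}$, with near correlation at least $p_1=p^{\rho+\xi}$ and far correlation at most $p$ in magnitude.

Encode every vector by $M=\Theta(p^{-2}\log n)$ independent bits. With high probability, all $n^2$ empirical correlations are within $p$ of their means.

Split both sides into groups of size $g$. Multiply each code by an independent random sign, and sum the codes in each group. One matrix product gives the inner products of all pairs of sums, which we divide by $M$.

If two groups contain only far pairs, their entry is $O(gp\log n)=o(p_1)$ with high probability. This follows from Hoeffding's inequality, applied once to each side.

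If two groups contain a near pair, fix all signs except the two belonging to that pair. The alternating average of the four possible entries equals that pair's empirical correlation. So the entry has magnitude at least $p_1-p$ with probability at least $1/4$.

If any entry exceeds $p_1/2$ in magnitude, search one such pair of groups exhaustively. Repeat with fresh signs $O(\log n)$ times.

Since $M=(n/g)^{0.32+o(1)}$, the total time is $(nM+g^2+(n/g)^2)\,n^{o(1)}=n^{4/(2+0.32v)+o(1)}$. $\square$

For unsigned search, the corresponding bound of [10] has $\log\alpha/\log\beta$ in place of $\rho$. Theorem 7 improves it at every pair of thresholds, and Theorem 4 shows that no transformation can supply a smaller $\rho$. For signed search with a gap tending to zero, the probabilistic polynomials of [11] give a faster join. They are allowed to fail on some pairs, so they lie outside our definition.

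## 8 Conclusion

We have determined the optimal exponent for converting inner products into correlations, over all pairs of transformations. It is the harmonic measure of the far inner products, seen from the hardest near inner product. For MIPS it equals $\frac2\pi\arcsin\rho_0$, and reaching it requires asymmetry even when all norms are equal. The same number governs entangled hashing and one-round locally private queries. It remains open what the optimum is when $P$ and $Q$ may depend on the data, and whether the cancellations used here can speed up single classical queries.
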